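# Latent Information Priors and Minimax Risks for Many Copies of a Mixed Quantum State

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate an arbitrary state of a $d$-level system from a collective measurement on $n$ copies, under the relative entropy loss. For qubits and qutrits, we find the exact minimax risk for every $n$, a minimax measurement, and all of its latent information priors. The same solution holds whenever $n\log(n+1)\le d$, so SIC-POVMs are minimax for one copy in every dimension. For every fixed $d$, the minimax risk is $(\lfloor d^2/4\rfloor\log n+c_d+o(1))/n$, where $c_d$ is given by an explicit concave maximization. Keyl's measurement attains this expansion, and its latent information priors converge to the uniform distribution on a single unitary orbit of rank $\lfloor d/2\rfloor$.

**Keywords:** conditional Holevo mutual information; Keyl's measurement; latent information prior; minimax risk; quantum estimation

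## 1. Introduction

An estimation procedure for a quantum state consists of a measurement and a rule that turns its outcome into a density operator [1]. Under the relative entropy loss, the best rule for a given prior is the posterior mean [2]. The prior and the measurement remain to be chosen, and the minimax principle gives a criterion for both.

In classical prediction under the Kullback–Leibler loss, Bayesian predictive densities minimize the Bayes risk [3]. Komaki [4] obtained minimax predictions from latent information priors, which maximize the conditional mutual information between the parameter and the future observation. For a distribution on $d$ points, the minimax risk from $n$ observations is $(d-1+o(1))/(2n)$ [5]. For the related cumulative risk, Clarke and Barron [6] found the constant term of the minimax value and showed that the Jeffreys prior is asymptotically least favourable.

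Koyama, Matsuda and Komaki [7] introduced latent information priors into quantum estimation. Their Theorem 2 states that, for a fixed finite measurement, such priors yield a minimax predictive density operator, possibly through a limit. It does not identify the prior, the risk or the best measurement. Their Theorems 3 and 4 do so for one copy of a qubit, and they asked whether the symmetric informationally complete measurement (SIC-POVM) remains minimax in higher dimensions.

Quadeer, Tomamichel and Ferrie [8] extended this theory to Bregman divergences. For many copies, Ferrie and Blume-Kohout [9] found the order $n^{-1/2}$ for nonadaptive tomography, and Acharya and Guţă [10] found the order $n^{-1}\log n$ for qubits under general measurements. Flammia and O'Donnell [11] showed that $d^2/\epsilon$ copies, up to logarithmic factors, suffice for accuracy $\epsilon$. The necessity of a logarithmic factor is announced in [12]. These results concern rates. The closest exact result is that of Hayashi, Dasgupta and Warsi [13]: if the state is *known to be pure*, the minimax risk over all measurements is

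$$R^{\rm pure}_{n,d}=\log(n+d)-\frac{n+1}{n+d}\log(n+1).\tag{1}$$

In this paper, nothing is assumed about the state. For every $d$, we determine the minimax risk through its term of order $1/n$ (Theorem 1). Keyl's measurement [14] attains it, and we find the limit of the latent information priors of this measurement (Theorem 2). We then show that (1) is the exact minimax risk over all states for every $n$ if and only if $d\le3$ (Theorem 3). The solution in [7] is the case $(n,d)=(1,2)$.

The main new tool is an estimator of the von Neumann entropy whose bias is never positive. It is a quantum counterpart of the digamma estimator of the Shannon entropy [15,16], and it reduces our upper bounds to deterministic inequalities for Young diagrams. The computation of moments of Keyl's measurement by adding a box follows [17,18]. The lower bound uses a variant of a majorization theorem of Reuvers [19].

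## 2. Preliminaries

### 2.1. Quantum State Estimation

Let $d\ge2$, $n\ge1$ and $N=n+1$. We write $H$ and $S$ for the Shannon and von Neumann entropies, and $D(\sigma\|\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho)$. Logarithms are natural. Implied constants depend only on $d$.

A POVM $E$ on $(\mathbb C^d)^{\otimes n}$ and a predictive density operator $\rho(x)$ have the risk

$$R_E(\sigma,\rho)=\int D(\sigma\|\rho(x))\operatorname{Tr}\sigma^{\otimes n}E(\mathrm dx).$$

The minimax risk is $R^*_{n,d}=\inf_{E,\rho}\sup_\sigma R_E(\sigma,\rho)$, where $\sigma$ ranges over all density operators on $\mathbb C^d$. A POVM attaining the infimum is called minimax.

For a prior $\pi$, let $\sigma_\pi(x)$ be the posterior mean. The conditional Holevo mutual information is $I_E(\pi)=\mathbb E\,S(\sigma_\pi(x))-\int S(\sigma)\,\mathrm d\pi$, and its maximizers are the *latent information priors* for $E$. Expanding the loss gives [2]

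$$\int R_E(\sigma,\rho)\,\mathrm d\pi=I_E(\pi)+\mathbb E\,D(\sigma_\pi(x)\|\rho(x)).\tag{2}$$

In particular, $R^*_{n,d}\ge\inf_EI_E(\pi)$ for every $\pi$.

### 2.2. Keyl's Measurement

We use standard representation theory [20]. Schur–Weyl duality gives $\sigma^{\otimes n}=\bigoplus_\lambda\tau_\lambda(\sigma)\otimes I_{f_\lambda}$. Here $\lambda$ runs over Young diagrams with $n$ boxes and at most $d$ rows, $\tau_\lambda$ is the irreducible polynomial representation on $V_\lambda$, and $f_\lambda$ counts standard tableaux.

If $\sigma$ has the decreasing spectrum $p$, the block $\lambda$ has probability $f_\lambda s_\lambda(p)$, where $s_\lambda$ is the Schur polynomial. We denote this law by $\mathrm{SW}_n(p)$. It satisfies [21,22]

$$\Pr(\|\lambda/n-p\|_1>\varepsilon)\le(n+1)^{d(d+1)/2}e^{-n\varepsilon^2/2}.\tag{3}$$

Let $v_\lambda$ be a unit highest weight vector and $\mathrm dU$ the Haar probability measure on $U(d)$. Keyl's measurement is

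$$K(\lambda,\mathrm dU)=\dim V_\lambda\ \tau_\lambda(U)|v_\lambda\rangle\langle v_\lambda|\tau_\lambda(U)^\dagger\otimes I_{f_\lambda}\,\mathrm dU.$$

By dominated convergence, $I_K$ is weakly continuous, so latent information priors for $K$ exist. For a positive integer $r$, we use the add-$r$ rule

$$\rho_r(\lambda,U)=Z^{-1}\,U\operatorname{diag}(\lambda_1+r,\dots,\lambda_d+r)\,U^\dagger,\qquad Z=n+rd.$$

Its risk depends on $\mathrm dU$ only through moments of degree $(N,N)$. By Carathéodory's theorem, a finite POVM therefore gives the same risk function.

### 2.3. Notations

Let $e_1,\dots,e_d$ be the standard basis. We have $V_\lambda\otimes\mathbb C^d=\bigoplus_kV_{\lambda+e_k}$, where $k$ runs over the rows to which a box can be added. Let $\Pi_k$ be the corresponding projections. Schur's lemma gives

$$\int\tau_\lambda(U^\dagger\sigma U)\otimes U^\dagger\sigma U\,\mathrm dU=\sum_k\frac{s_{\lambda+e_k}(p)}{\dim V_{\lambda+e_k}}\Pi_k.\tag{4}$$

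Let $J_{ab}$ denote the Lie algebra action of $|e_a\rangle\langle e_b|$. The sum of the transpositions $(i,N)$, $i\le n$, acts on $V_\lambda\otimes\mathbb C^d$ as

$$\Omega=\sum_{a,b}J_{ab}\otimes|e_b\rangle\langle e_a|=\sum_k(\lambda_k+1-k)\Pi_k.\tag{5}$$

Give the pair $(\lambda,\kappa)$ the probability $f_\lambda s_{\lambda+e_\kappa}(p)$, and put $\mu=\lambda+e_\kappa$. By the Pieri and branching rules, $\lambda\sim\mathrm{SW}_n(p)$ and $\mu\sim\mathrm{SW}_N(p)$. Given $\mu$, the event $\kappa=k$ has probability $q_k(\mu)=f_{\mu-e_k}/f_\mu$, which is zero if $\mu-e_k$ is not a diagram.

For any diagram $\mu$ with $\ell$ nonzero rows, and $k\le h\le d$, define

$$m_k^h=\mu_k+h-k,\qquad\gamma_k^h=\prod_{a\le h,\ a\ne k}\Big(1-\frac1{m_k^h-m_a^h}\Big)\ge0.$$

For $h\ge\ell$, the Frobenius formula and its consequence are

$$f_\mu=|\mu|!\,\frac{\prod_{k<a\le h}(m^h_k-m^h_a)}{\prod_{k\le h}m^h_k!},\qquad q_k(\mu)=\frac{m_k^h\gamma_k^h}{|\mu|}.\tag{6}$$

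For distinct $m_1,\dots,m_h$, expanding the partial fractions of $\prod_a(1-t/(z-m_a))$ at $z=\infty$ gives

$$\sum_k\prod_{a\ne k}\Big(1-\frac t{m_k-m_a}\Big)=h,\qquad\sum_km_k\prod_{a\ne k}\Big(1-\frac t{m_k-m_a}\Big)=\sum_km_k-t\binom h2.\tag{7}$$

Thus $\sum_k\gamma_k^h=h$. For $k\le j<h$, we have $\gamma_k^h=\gamma_k^j\prod_{j<a\le h}(1-1/(m^h_k-m^h_a))$, so

$$j-\frac{d^2}{\mu_j-\mu_{j+1}+1}\le\sum_{k\le j}\gamma_k^h\le j.\tag{8}$$

Summation by parts now shows that, for $j\le h$,

$$\sum_{k\le j}\gamma_k^ht_k\le\sum_{k\le j}t_k\quad\text{whenever }t_1\ge\dots\ge t_j\ge0.\tag{9}$$

Let $\psi$ be the digamma function and $\xi(x)=x(\log x-\psi(x))$. Binet's formula reads $\xi(x)=\int_0^\infty\big((1-e^{-t/x})^{-1}-x/t\big)e^{-t}\mathrm dt$. Hence $\xi$ decreases strictly from $1$ to $1/2$ on $(0,\infty)$. Finally, for $0<z\le1$ and $x\ge y>0$, put

$$\chi(z)=\frac{z\log(1/z)}{1-z},\qquad\phi(x,y)=\frac{x\log(x/y)}{x-y}=\log\frac xy+\chi\Big(\frac yx\Big),$$

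with $\chi(1)=\phi(x,x)=1$. The function $\phi$ increases in $x$. The inequality between the logarithmic and geometric means gives $\chi(z)\le\sqrt z$.

## 3. Minimax Estimation from Many Copies

We first give an upper bound on the risk of $\rho_r$ and a lower bound valid for all measurements. Both involve the numbers

$$w_{ki}(\lambda)=\frac{\dim V_\lambda}{\dim V_{\lambda+e_k}}\langle v_\lambda\otimes e_i|\Pi_k|v_\lambda\otimes e_i\rangle.$$

Their values are known [18,19], and we include a derivation.

**Lemma 1.** *Fix $k$, and put $\delta_a=\lambda_k-\lambda_a+a-k+1$ and $W_j=\prod_{a>j}(1-1/\delta_a)$ for $j\ge k$. Then $w_{ki}=0$ for $i<k$, $w_{kk}=W_k$, and $w_{ki}=W_i/\delta_i$ for $i>k$. These numbers sum to one, and*

$$\sum_{i>k}w_{ki}\log\frac{\lambda_k+r}{\lambda_i+r}\le\frac{d-k}{\lambda_k+1+d-k}\log\frac{\lambda_k+r}r.\tag{10}$$

**Proof.** Let $Y$ be the irreducible $U(j)$-module generated by $v_\lambda$. The raising operators $J_{ab}$ with $a<b$ and $b>j$ annihilate $Y\otimes\mathbb C^j$. Its $U(j)$-highest vectors are therefore $U(d)$-highest. So $\Pi_k$ restricts to the analogous projection for $U(j)$ if $k\le j$, and to zero otherwise.

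For $j\ge k$, Schur's lemma and Weyl's dimension formula give

$$\sum_{i\le j}\langle v_\lambda\otimes e_i|\Pi_k|v_\lambda\otimes e_i\rangle=\prod_{a\le j,\ a\ne k}\frac{\delta_a}{\delta_a-1}.$$

Dividing by the case $j=d$ yields $\sum_{i\le j}w_{ki}=W_j$.

The sum $\sum_{i>k}w_{ki}(\lambda_k-\lambda_i)=\sum_{i>k}W_i(1-(i-k+1)/\delta_i)$ is nondecreasing in each $\delta_a$. It is thus at most its value at $\lambda_{k+1}=\dots=\lambda_d=0$, which is $\lambda_k(d-k)/(\lambda_k+1+d-k)$. If $\lambda_k>0$, concavity gives $\log\frac{\lambda_k+r}{\lambda_i+r}\le(1-\lambda_i/\lambda_k)\log\frac{\lambda_k+r}r$, and (10) follows. The case $\lambda_k=0$ is trivial. □

For a diagram $\mu$ with $M\ge1$ boxes and $\ell$ rows, and for $h\ge\ell$, define

$$\hat S^h(\mu)=\psi(M)+\frac1M\binom h2-\sum_{k\le\ell}q_k(\mu)\psi(m_k^h),\qquad\hat S(\mu)=\hat S^\ell(\mu).$$

**Lemma 2.** *If $\mu\sim\mathrm{SW}_M(p)$, then $\mathbb E\,\hat S(\mu)$ is nondecreasing in $M$ and converges to $H(p)$. In particular, $\mathbb E\,\hat S(\mu)\le H(p)$.*

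**Proof.** By (6) and (7), $\hat S^{\ell+1}(\mu)-\hat S^\ell(\mu)=(\ell-\sum_k\gamma_k^\ell)/M=0$.

Now let $\mu$ have $M+1$ boxes and $\ell$ rows, and write $m_k=m_k^\ell\ge1$. Choose a standard tableau of shape $\mu$ uniformly. Let $x$ and $y$ be the values of $\ell+\text{column}-\text{row}$ at the entries $M+1$ and $M$. The preceding identity lets us use $h=\ell$ for every $\mu-e_k$, so

$$\hat S(\mu)-\sum_kq_k(\mu)\hat S(\mu-e_k)=\frac{M+1-\binom\ell2}{M(M+1)}-\mathbb E[\psi(x)-\psi(y)].\tag{11}$$

Tableaux in which the two entries are not adjacent cancel in pairs when the entries are exchanged. A horizontal pair in row $k$ contributes $1/(m_k-1)$, and a vertical pair in rows $k,k+1$ contributes $-1/(m_k-1)$.

For $m_k\ge2$, replace $m_k$ by $m_k-2$ and $|\mu|$ by $|\mu|-2$ in the Frobenius formula. The result is $f_{\mu-2e_k}$ if the horizontal pair is removable, $-f_{\mu-e_k-e_{k+1}}$ if the vertical pair is removable, and zero otherwise. Hence

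$$\mathbb E[\psi(x)-\psi(y)]=\frac1{M(M+1)}\sum_{k:\,m_k\ge2}m_k\prod_{a\ne k}\Big(1-\frac2{m_k-m_a}\Big).$$

An omitted term has $m_k=1$ and equals $\prod_{a\ne k}(1+2/(m_a-1))>0$. By (7), the full sum is $M+1-\binom\ell2$. Thus (11) is nonnegative, which proves monotonicity.

Let $g(t)=-t\log t$. Uniformly over diagrams with $M$ boxes, (6) gives

$$\hat S(\mu)=\sum_k\gamma_k^\ell\,g(\mu_k/M)+O(M^{-1}\log M).$$

On $[1/M,1]$, we have $|g'|\le1+\log M$. Summation by parts with (8) therefore gives $\hat S(\mu)=H(\mu/M)+O(M^{-1}\log M)$. Convergence follows from (3). □

For a diagram $\mu$ with $N$ boxes, put $y_k=\mu_k+r$ and $x_k=y_k-1$. Define

$$T_k=m_k^d\sum_{i>k}w_{ki}(\mu-e_k)\log\frac{x_k}{y_i}$$

if $\mu-e_k$ is a diagram, and $T_k=0$ otherwise. In the first case, Lemma 1 gives

$$T_k\le\sum_{i>k}\frac{m_k^d}{m_k^d-m_i^d}\log\frac{x_k}{y_i},\qquad T_k\le(d-k)\log\frac{x_k}r.\tag{12}$$

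Let $B(\mu)=\xi(N)+A(\mu)+L(\mu)$, where

$$A(\mu)=-\binom\ell2+\sum_{k\le\ell}\gamma_k^\ell\Big(m_k^\ell\log\frac{m_k^\ell}{x_k}-\xi(m_k^\ell)\Big),\qquad L(\mu)=\sum_k\gamma_k^dT_k.$$

**Proposition 1.** *If $\sigma$ has spectrum $p$ and $\mu\sim\mathrm{SW}_N(p)$, then*

$$R_K(\sigma,\rho_r)\le\log\frac ZN+\frac{\mathbb E\,B(\mu)}N.$$

**Proof.** By (4),

$$\begin{aligned}R_K(\sigma,\rho_r)&=\log Z-S(\sigma)-\mathbb E\sum_iw_{\kappa i}(\lambda)\log(\lambda_i+r)\\&=\log Z-S(\sigma)+\mathbb E\big[T_\kappa/m_\kappa^d-\log x_\kappa\big].\end{aligned}\tag{13}$$

Bound $S(\sigma)$ from below by Lemma 2, and condition on $\mu$. Then use (6), with $h=d$ for the term containing $T_\kappa$ and with $h=\ell$ for the others. □

Next, let $\pi$ be a unitarily invariant prior. For $\lambda$ of positive probability, put

$$P_k(\lambda)=\frac{\int s_{\lambda+e_k}\mathrm d\pi}{\int s_\lambda\,\mathrm d\pi},\qquad\alpha_k=\frac{P_k\dim V_\lambda}{\dim V_{\lambda+e_k}},\qquad b_i(\lambda)=\sum_kP_kw_{ki}.$$

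Call $\lambda$ *regular* if $\alpha_k$ is nonincreasing over the rows to which a box can be added.

**Lemma 3.** *For every POVM $E$,*

$$I_E(\pi)\ge\mathbb E\big[H(b(\lambda))\,1\{\lambda\text{ is regular}\}\big]-\int S(\sigma)\,\mathrm d\pi.$$

The underlying majorization was proved by Reuvers [19, Theorem 2.2] when only one $\alpha_k$ is nonzero. We need it for monotone mixtures.

In the rest of this section, $r=\lfloor d/2\rfloor$ and $r'=d-r$, so that $rr'=\lfloor d^2/4\rfloor$. For probability vectors $p_1\ge\dots\ge p_r>0$, define

$$G(p)=r'\sum_{i\le r}\log p_i+\sum_{i<j\le r}\frac{p_i\log(p_i/p_j)}{p_i-p_j}.$$

**Proposition 2.** *The function $G$ is strictly concave. It has a unique maximizer $p^*$, and the entries of $p^*$ are distinct.*

We pad $p^*$ with zeros when necessary, and set

$$c_d=rr'(1-\log r)+\frac{r-1}2+G(p^*).$$

**Theorem 1.** *For every fixed $d\ge2$, as $n\to\infty$,*

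$$R^*_{n,d}=\frac{\lfloor d^2/4\rfloor\log n+c_d+o(1)}n.$$

*The maximum risk of Keyl's measurement with the add-$\lfloor d/2\rfloor$ rule has the same expansion.*

For example, $c_2=1$ and $c_3=2$. For $d=4$, a maximization in one variable gives $p^*\approx(0.651,0.349)$ and $c_4\approx0.107$.

A latent information prior need not be unitarily invariant, but its low moments are.

**Proposition 3.** *Let $\pi$ be a latent information prior for $K$. For every $\lambda$ with $n$ boxes, the operators $\int\tau_\lambda(\sigma)\mathrm d\pi$ and $\int\tau_{\lambda+e_1}(\sigma)\mathrm d\pi$ are scalar.*

**Theorem 2.** *For each $n$, let $\pi_n$ be any latent information prior for Keyl's measurement on $n$ copies. Then $\pi_n$ converges weakly to the law of*

$$U\operatorname{diag}(p_1^*,\dots,p_r^*,0,\dots,0)\,U^\dagger,$$

*where $U$ is Haar distributed.*

Lemma 3, Propositions 2 and 3, and Theorems 1 and 2 are proved in Appendix A.

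## 4. Qubit and Qutrit Systems

We now solve the problem exactly for $d\le3$, and also when $d$ is large compared with $n$. Throughout this section, we use the add-one rule, so $x_k=\mu_k$ and $Z=n+d$. Equation (1) becomes

$$R^{\rm pure}_{n,d}=\log\frac ZN+\frac{\Lambda_d}N,\qquad\Lambda_d=\frac{(d-1)N\log N}{N+d-1}.$$

If $\sigma$ is pure, then $\mu=(N)$, and (13) gives $R_K(\sigma,\rho_1)=R^{\rm pure}_{n,d}$. The definitions also give $B((N))=\Lambda_d$.

**Lemma 4.** *If $d\le3$ and $\mu\ne(N)$, then $B(\mu)<\Lambda_d$.*

**Proof.** On $[0,1]$, the function $\sqrt z-2\log(1+z)$ is largest at $\sqrt z=2-\sqrt3$, where it is less than $0.13$. Hence

$$2\log x+\chi(y/x)\le2\log(x+y)+0.13\qquad(0<y\le x).\tag{14}$$

*Two rows.* Let $\mu=(a,b)$ with $b\ge1$, and put $\delta=a-b+1<N$. Since $\psi(a+1)=\psi(a)+1/a$,

$$A=-1+\Big(1-\frac1\delta\Big)\frac{a+1}a(1-\xi(a))-\Big(1+\frac1\delta\Big)\xi(b).$$

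We have $(1-1/\delta)(a+1)\le a$, $\xi(N)\le\xi(a)<1$ and $\xi(b)>1/2$. Therefore

$$\xi(N)+A<-\frac12-\frac1{2N}.\tag{15}$$

If $d=2$, then (12) gives $L\le\frac a{a+1}\log a\le\Lambda_2$, which finishes this case.

If $d=3$, then $\gamma^3_1=(1-\frac1\delta)\frac{a+1}{a+2}$, $\gamma^3_2=(1+\frac1\delta)\frac b{b+1}$ and $T_2=\log b$. For $a>b$, Lemma 1 and (14) give

$$T_1=\log a+\Big(1+\frac b\delta\Big)\log\frac a{b+1}\le\log a+\phi(a,b)\le2\log N+0.13-\log b.$$

The last expression is at least $T_2$, and it also bounds $T_1=0$ when $a=b$. Thus $L\le\frac N{N+1}(2\log N+0.13)$, and

$$L-\Lambda_3\le0.13+\frac{2\log N}{N+3}\le\frac12+\frac1{2(N+3)}.$$

The last step uses the tangent at $6$, which gives $2\log N\le N/3+1.59\le0.37(N+3)+0.5$. Together with (15), this proves $B<\Lambda_3$.

*Three rows.* Let $d=3$ and $\mu=(a,b,c)$ with $c\ge1$. The numbers $m_k=a+2,\ b+1,\ c$ are at most $N$, so $\xi(m_k)\ge\xi(N)>1/2$. Since $\sum_k\gamma_k=3$, we get $B<-4+\gamma_1u_1+\gamma_2u_2$, where

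$$u_1=T_1+(a+2)\log(1+2/a),\qquad u_2=T_2+(b+1)\log(1+1/b).$$

Put $\eta=\frac12-\log2$, so that $\frac c{c+1}-\log(c+1)\le\eta$. If $b>c$, then (12) and $\log t\le t-1$ give

$$T_2\le\Big(1+\frac c{b-c+1}\Big)\log\frac b{c+1}\le\log b+\eta.$$

Hence $u_2\le\bar u_2:=\log(b+1)+\eta+1$.

If $a>b$, the same estimates and (14), with $(x,y)=(a,b+1)$, give

$$\begin{aligned}T_1&\le\Big(1+\frac c{a-c+2}\Big)\log\frac a{c+1}+\Big(1+\frac{b+1}{a-b+1}\Big)\log\frac a{b+1}\\&\le\log\frac a{c+1}+\frac c{c+1}\Big(1-\frac3{a-c+2}\Big)+\phi(a,b+1)\\&\le2\log N-\log(b+1)+\eta+0.13-\frac3{2(a+1)}.\end{aligned}$$

Moreover, $(a+2)\log(1+2/a)-\frac3{2(a+1)}\le2.3$. For $a=2$, its value is $4\log2-\frac12$. For $a\ge3$, it is at most $2+\frac2a-\frac3{2(a+1)}\le2+\frac7{24}$. Hence

$$u_1\le\bar u_1:=2\log N-\log(b+1)+\eta+2.43.$$

We have $\gamma_1=0$ if $a=b$, and $\gamma_2=0$ if $b=c$. In all cases $\bar u_1\ge\bar u_2\ge0$, so (9) gives

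$$B<-4+\bar u_1+\bar u_2=2\log N+0.43-2\log2<2\log N-0.95.$$

The tangent at $4.3$ gives $4\log N\le0.94N+1.84<0.95(N+2)$. Thus $\Lambda_3=2\log N-\frac{4\log N}{N+2}>B$. □

**Lemma 5.** *If $n\log(n+1)\le d$, then*

$$R_K(\sigma,\rho_1)\le R^{\rm pure}_{n,d}-S(\sigma)+1-\operatorname{Tr}\sigma^2.$$

**Proof.** By (12), (13) and $m^d_\kappa\le Z$,

$$R_K(\sigma,\rho_1)\le\log Z-S(\sigma)-\mathbb E[\mu_\kappa\log\mu_\kappa]/Z.$$

Taking the expectation of (5) in $\sigma^{\otimes N}$ gives $\mathbb E[\mu_\kappa-\kappa]=n\operatorname{Tr}\sigma^2$. Hence $\mathbb E[N-\mu_\kappa]\le n(1-\operatorname{Tr}\sigma^2)$. Now use $t\log t\ge N\log N-(1+\log N)(N-t)$ and $n(1+\log N)\le Z$. □

A prior on pure states is a *projective $t$-design* if $\int\sigma^{\otimes t}\mathrm d\pi$ is the same as for the uniform prior on pure states.

**Theorem 3.** *Suppose that $d\in\{2,3\}$ and $n\ge1$ is arbitrary, or that $n\log(n+1)\le d$.*

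(1) *Keyl's measurement with the add-one rule is minimax over all measurements and predictive density operators, and*

$$R^*_{n,d}=\log(n+d)-\frac{n+1}{n+d}\log(n+1).$$

(2) *The latent information priors for Keyl's measurement are exactly the projective $(n+1)$-designs.*

*For each $d\ge4$, the formula in part (1) fails for all sufficiently large $n$.*

**Proof.** Let $\sigma$ be mixed. Then $\mu\ne(N)$ with positive probability, and $S(\sigma)>1-\operatorname{Tr}\sigma^2$. Proposition 1 with Lemma 4, or Lemma 5, gives $R_K(\sigma,\rho_1)<R^{\rm pure}_{n,d}$. Thus the maximum risk is $R^{\rm pure}_{n,d}$, attained exactly at the pure states.

For the uniform prior $\pi_0$ on pure states, the diagram $\lambda=(n)$ is regular and $b=(n+1,1,\dots,1)/(n+d)$. Lemma 3 gives $I_E(\pi_0)\ge R^{\rm pure}_{n,d}$ for every $E$, which is the lower bound of [13]. This proves part (1) and shows that $\max_\pi I_K(\pi)=R^{\rm pure}_{n,d}$.

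By (2), a latent information prior is therefore carried by the pure states. The operator $\int\sigma^{\otimes N}\mathrm d\pi$ is then supported on $V_{(N)}$, where it is scalar by Proposition 3. So $\pi$ is an $N$-design. Conversely, $I_K(\pi)$ depends only on $\int\sigma^{\otimes N}\mathrm d\pi$ and $\int S\,\mathrm d\pi$, so every $N$-design has the same value as $\pi_0$.

The last assertion follows from Theorem 1, because $R^{\rm pure}_{n,d}\sim(d-1)n^{-1}\log n$ and $\lfloor d^2/4\rfloor>d-1$ for $d\ge4$. □

For $(n,d)=(1,2)$, we recover the value $\log3-\frac23\log2$ and the class of priors in [7]. The case $n=1$ also answers the question posed there.

**Corollary 1.** *For one copy in any dimension, every rank-one POVM given by a projective $2$-design is minimax. In particular, every SIC-POVM is minimax.*

**Proof.** For $n=1$, $K$ amounts to the uniform POVM $d\,|u\rangle\langle u|\,\mathrm du$, and $\rho_1=(I+|u\rangle\langle u|)/(d+1)$. The risk depends on $\mathrm du$ only through $\int(|u\rangle\langle u|)^{\otimes2}\mathrm du$. Theorem 3 applies since $\log2\le d$, and SIC-POVMs are $2$-designs [23]. □

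For $d\ge4$ and $n\log(n+1)>d$, we have determined the minimax risk only asymptotically. The exact sample size at which pure states cease to be least favourable is left open.

## Appendix A. Proofs

**Proof of Lemma 3.** Put $F=\sum_k\alpha_k\Pi_k$. Its partial trace over $\mathbb C^d$ is the identity. Hence $\omega_\lambda(v)=\langle v|F|v\rangle$ is a state on $\mathbb C^d$ for every unit vector $v\in V_\lambda$. Since $F$ preserves weights, $\omega_\lambda(v_\lambda)=\operatorname{diag}b(\lambda)$.

Write $E(\mathrm dx)=M_x\,\nu(\mathrm dx)$ with $\nu=\operatorname{Tr}E$. Take the $\lambda$ block of $M_x$, trace out the multiplicity space, and diagonalize the result. By (4), this expresses $\sigma_\pi(x)$ as a mixture of states $\omega_\lambda(v)$. After averaging over $x$, the total weight of the block $\lambda$ is $\Pr(\lambda)$. Concavity of $S$ gives

$$\mathbb E\,S(\sigma_\pi(x))\ge\mathbb E\min_vS(\omega_\lambda(v)).$$

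It remains to show that $b(\lambda)$ majorizes the spectrum of every $\omega_\lambda(v)$ when $\lambda$ is regular. Write $F=\sum_{a,b}F_{ab}\otimes|e_b\rangle\langle e_a|$. Fix $j<d$, and let $C=\sum_{i\le j}F_{ii}$. By invariance of $F$ and Ky Fan's principle, it suffices to show that $v_\lambda$ lies in the eigenspace $Y$ of the largest eigenvalue $\beta$ of $C$.

Invariance of $F$ gives $[C,J_{ab}]=(1\{a\le j\}-1\{b\le j\})F_{ab}$. Thus $Y$ is invariant under $U(j)\times U(d-j)$. If $P_Y$ is the projection onto $Y$, then

$$\sum_{i\le j<a}\operatorname{Tr}P_YJ_{ai}F_{ia}=\sum_{i\le j<a}\operatorname{Tr}P_YJ_{ia}^\dagger(C-\beta)J_{ia}\le0.\tag{A1}$$

Let $Q$ project onto $V_\lambda\otimes\mathbb C^j$. The left side of (A1) equals $\sum_u\langle u|\Omega(I-Q)F|u\rangle$, where $u$ runs over an orthonormal basis of $Y\otimes\mathbb C^j$. This space is invariant under $Q\Omega Q$, so we may assume $Q\Omega u=t_uu$. Then $(I-Q)\Omega u=(\Omega-t_u)u$ and $\langle u|\Omega|u\rangle=t_u$.

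By (5) and regularity, $F=f(\Omega)$ for a nondecreasing function $f$ on $\mathbb R$. Each summand therefore equals

$$\langle u|(\Omega-t_u)(f(\Omega)-f(t_u))|u\rangle\ge0.$$

Hence equality holds in (A1), which forces $J_{ia}Y\subset Y$ for $i\le j<a$. So $Y$ is invariant under all raising operators, and it contains $v_\lambda$. □

**Proof of Proposition 2.** Put $u=t+(1-t)z$. Then $\chi(z)=\int_0^1z/u\,\mathrm dt$, so

$$\chi'=\int_0^1\frac t{u^2}\,\mathrm dt,\qquad-\chi''=2\int_0^1\frac{t(1-t)}{u^3}\,\mathrm dt.$$

The Cauchy–Schwarz inequality and $t\le u$ give $(\chi')^2\le\int t/u^3\,\mathrm dt$. Both $1-t$ and $u^{-3}$ are nonincreasing in $t$, so Chebyshev's inequality for the measure $2t\,\mathrm dt$ gives $-\chi''\ge\frac23\int t/u^3\,\mathrm dt$.

Thus $e^{\chi/2}$ is concave on $(0,1]$. Its perspective $xe^{\chi(y/x)/2}$ is concave on $\{x\ge y>0\}$, and so is $2\log x+\chi(y/x)$. Since

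$$G(p)=(d+1-2r)\sum_i\log p_i+\sum_{i<j}\big(2\log p_i+\chi(p_j/p_i)\big),$$

the function $G$ is strictly concave and tends to $-\infty$ as $p_r\to0$. It therefore has a unique maximizer.

Also, $G$ is the sum of a smooth symmetric function and $\frac12\sum_k(r+1-2k)\log p_k$. Suppose that $p_i=\dots=p_j$ is a maximal block of equal entries with $i<j$. The direction $e_i-e_j$ is feasible, and the derivative of $G$ along it is $(j-i)/p_i>0$. So $p^*$ has no equal entries. □

**Proof of Proposition 3.** Let $\bar\pi$ be the average of $\pi$ under unitary conjugation. By (4), $\sigma_{\bar\pi}(\lambda,U)=U\operatorname{diag}b(\lambda)\,U^\dagger$, and we set it to $I/d$ for diagrams of probability zero. Its risk is invariant, so its Bayes risk under $\pi$ is $I_K(\bar\pi)\le I_K(\pi)$. By (2), $\sigma_\pi=\sigma_{\bar\pi}$ almost surely.

Fix $\lambda$ of positive probability, since otherwise both integrals vanish. Then $b_1(\lambda)>0$. Put $v=v_\lambda\otimes e_1$ and

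$$M_U=\int\tau_\lambda(U^\dagger\sigma U)\otimes U^\dagger\sigma U\,\mathrm d\pi,\qquad g(U)=\int\langle v_\lambda|\tau_\lambda(U^\dagger\sigma U)|v_\lambda\rangle\,\mathrm d\pi.$$

The equality of the posterior means and continuity give

$$\langle v|M_U|v_\lambda\otimes e_i\rangle=b_1\,g(U)\,1\{i=1\}\quad\text{for all }U.\tag{A2}$$

Let $\mathcal N$ be the space of vectors $z\in V_\lambda\otimes\mathbb C^d$ with $\langle v|M_U|z\rangle=0$ for all $U$. It contains $V_{\lambda+e_1}^\perp$. Differentiation in $U$ shows that it is invariant under lowering operators, because their adjoints annihilate $v$.

The $\lambda_1$-eigenspace of $J_{11}$ in $V_\lambda$ is generated from $v_\lambda$ by the $J_{ab}$ with $a>b\ge2$. By (A2), $\mathcal N$ therefore contains $u\otimes e_i$ for every $u$ in this eigenspace and every $i\ge2$.

Let $Y$ be the $\lambda_1$-eigenspace of $J_{11}$ in $V_\lambda\otimes\mathbb C^d$, and let $z\in Y$ be orthogonal to $Y\cap\mathcal N$. By the preceding two paragraphs, $z\in V_{\lambda+e_1}$ and $z=u\otimes e_1$ with $J_{11}u=(\lambda_1-1)u$. Then (5) gives

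$$\lambda_1\|z\|^2=\langle z|\Omega|z\rangle=(\lambda_1-1)\|z\|^2,$$

so $z=0$. Hence $Y\subset\mathcal N$, and in particular $J_{i1}v\in\mathcal N$ for $i\ge2$.

The right derivatives of $\langle v|M_U|v\rangle=b_1g(U)$ along $J_{i1}$ and $J_{1i}$ thus vanish everywhere. These elements generate $\mathfrak{sl}_d$, so both sides are constant. Finally, the rotated highest weight projections span all operators on an irreducible module, because the tensor product of a highest and a lowest weight vector is cyclic. Applying this to $V_\lambda$ and $V_{\lambda+e_1}$ proves the assertion. □

**Proof of Theorem 1.** *Upper bound.* Put

$$\Gamma(\mu)=N\log(Z/N)+B(\mu)-rr'\log N.$$

We prove that every sequence of diagrams with $N=|\mu|\to\infty$ satisfies

$$\limsup\Gamma(\mu)\le c_d,\qquad\text{and}\qquad\Gamma(\mu)\to c_d\ \text{ implies }\ \mu/N\to p^*.\tag{A3}$$

Applied to maximizers of $\Gamma$, this gives the upper bound by Proposition 1. We may pass to subsequences and assume that $\Gamma$ is bounded below.

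First, $N\log(Z/N)+\xi(N)\to rd-\frac12$. For $k\le\ell$, put $g_k=m_k^\ell\log(m_k^\ell/x_k)-m_k^\ell+x_k$. We have $m_k^\ell-x_k=\ell-k+1-r$ and $0\le g_k\le(m_k^\ell-x_k)^2/x_k$. By (9) and $\xi>1/2$,

$$A\le\ell\Big(\frac12-r\Big)+\sum_{k\le\ell}\gamma_k^\ell g_k\le O(1).\tag{A4}$$

The numbers $t_k=\sum_{i>k}\phi(y_k,y_i)$ are nonnegative and nonincreasing. By (12),

$$T_k\le(1+d/y_k)\,t_k\le t_k+d^2(1+\log y_k)/y_k.\tag{A5}$$

Hence (9) gives $L\le\sum_{k<i}\log(y_k/y_i)+O(1)$. Since $y_1\le N+r$,

$$\Gamma\le O(1)-rr'\log y_d-\sum_{j<d}\big(rr'-j(d-j)\big)\log\frac{y_j}{y_{j+1}}.$$

All subtracted terms are nonnegative. So $y_d$ is bounded, and $y_j/y_{j+1}$ is bounded unless $j\in\{r,r'\}$. Along a subsequence, there is therefore $j\in\{r,r'\}$ such that the first $j$ rows tend to infinity and the other rows are constant.

For $k\le j$, we have $g_k\to0$. For $j<k\le\ell$, the integer $m_k^\ell-x_k$ lies in $[1-r,1]$. If it is nonpositive, then $g_k\le r-1$. If it equals one, then $g_k\le1/(2x_k)\le1/2$. In both cases $g_k\le r-\frac12$. By (8), $\sum_{j<k\le\ell}\gamma_k^\ell\to\ell-j$, and so (A4) gives

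$$A\le j\Big(\frac12-r\Big)+o(1).\tag{A6}$$

In $L$, the terms with $k\le j$ contribute at most $\sum_{k\le j}t_k+o(1)$, by (9) and (A5). For $k>j$, use $T_k\le(d-k)\log(y_k/r)$. These bounds are fixed, nonnegative and nonincreasing in $k$, and (8) gives $\sum_{j<k\le i}\gamma_k^d\le i-j+o(1)$. The terms with $k>j$ thus contribute at most $\sum_{k>j}(d-k)\log(y_k/r)+o(1)$.

For $k\le j<i$, we have $\phi(y_k,y_i)=\log(\mu_k/r)-\log(y_i/r)+o(1)$. The total coefficient of $\log(y_i/r)\ge0$ is then $d-i-j\le0$, and these terms can be dropped. Therefore

$$L\le(d-j)\sum_{k\le j}\log\frac{\mu_k}r+\sum_{k<i\le j}\phi(\mu_k,\mu_i)+o(1).\tag{A7}$$

Let $M=\mu_1+\dots+\mu_r$ and $p=(\mu_1,\dots,\mu_r)/M$. If $j=r$, then $N=M+O(1)$, and (A6) and (A7) give

$$\Gamma\le c_d+G(p)-G(p^*)+o(1).$$

By Proposition 2, both assertions of (A3) hold in this case.

If $j=r+1=r'$, put $z=\mu_{r+1}/M\le1/r$, so that $N=M(1+z)+O(1)$. Substituting $\phi(\mu_k,\mu_{r+1})=\log(\mu_k/\mu_{r+1})+\chi(z/p_k)$ in (A7) gives

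$$\Gamma\le c_d+G(p)-G(p^*)+\frac12-r+\sum_{k\le r}\chi(z/p_k)-r(r+1)\log(1+z)+o(1).$$

Since $p_1\ge1/r$, the sum is at most $r-1+\sqrt{rz}$. Also, $r(r+1)\log(1+z)\ge r(r+1)z/(1+z)\ge rz$. As $\sqrt{rz}-rz\le1/4$, we obtain $\Gamma\le c_d-\frac14+o(1)$. This completes the proof of (A3).

*Lower bound.* Let $p$ have the Dirichlet distribution with parameters $\sqrt n\,p_1^*,\dots,\sqrt n\,p_r^*$, with $p=1$ if $r=1$. Let $\tilde\pi_n$ be the law of $U\operatorname{diag}(p,0)U^\dagger$ for an independent Haar unitary $U$. We prove

$$\inf_EI_E(\tilde\pi_n)\ge\frac{rr'\log n+c_d-o(1)}n.\tag{A8}$$

Put $\varepsilon=n^{-1/5}$, and call a quantity negligible if it is $O(n^{-a})$ for every $a$. Represent $p$ by normalized independent gamma variables. Chernoff's bound and (3) show that, except with negligible probability,

$$\|p-p^*\|_1\le\varepsilon\quad\text{and}\quad\|\lambda/n-p^*\|_1\le2\varepsilon.$$

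The entries of $p^*$ are distinct. On this event, the identity permutation therefore dominates the determinant in $s_\lambda(p)=\det(p_i^{\lambda_j+r-j})/\prod_{i<j}(p_i-p_j)$, and

$$s_{\lambda+e_k}(p)/s_\lambda(p)=p_k+O(e^{-cn})\qquad(k\le r)$$

for some $c>0$. These ratios always lie in $[0,1]$, and their conditional means given $\lambda$ are $P_k(\lambda)$.

It follows that $\mathbb E\|P(\lambda)-\mathbb E[p\mid\lambda]\|_1$ is negligible. By Markov's inequality, both $\lambda/n$ and $P(\lambda)$ are within $3\varepsilon$ of $p^*$, except with negligible probability. Call such $\lambda$ typical.

For typical $\lambda$, we have $\alpha_k=p_k^*+O(\varepsilon)$ for $k\le r$, and $\alpha_{r+1}=0$. So $\lambda$ is regular for large $n$. Lemma 1 gives

$$P_kw_{ki}=\frac{p_k^*+O(\varepsilon)}{n(p_k^*-p_i^*)}\qquad(k\le r,\ k<i\le d).$$

Thus $b_i=(r+O(\varepsilon))/n$ for $i>r$, while for $i\le r$,

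$$n(b_i-P_i)=\sum_{k<i}\frac{p_k^*}{p_k^*-p_i^*}-\sum_{i<a\le r}\frac{p_i^*}{p_i^*-p_a^*}-r'+O(\varepsilon).$$

A Taylor expansion in the first $r$ coordinates yields

$$H(b)-H(P)=\frac{rr'\big(1+\log(n/r)\big)+G(p^*)+O(\varepsilon\log n)}n.\tag{A9}$$

It remains to bound $\mathbb E H(P)-\mathbb E H(p)$. The state $\operatorname{diag}(p,0)^{\otimes n}$ is a mixture of fixed states indexed by the multinomial counts $X$. We can therefore realize $p\to X\to\lambda$ as a Markov chain. By Hölder continuity and concavity of $H$,

$$\mathbb E H(P)=\mathbb E H(\mathbb E[p\mid\lambda])+o(1/n)\ge\mathbb E H(\mathbb E[p\mid X])+o(1/n).$$

Given $X$, the law of $p$ is Dirichlet with parameters $\beta_i=\sqrt n\,p_i^*+X_i$, whose sum is $\beta=n+\sqrt n$. Its mean entropy is $\psi(\beta+1)-\sum_i(\beta_i/\beta)\psi(\beta_i+1)$. Hence

$$H(\mathbb E[p\mid X])-\mathbb E[H(p)\mid X]=\frac{\sum_i(1-\xi(\beta_i))-(1-\xi(\beta))}\beta=\frac{r-1+o(1)}{2n}$$

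uniformly in $X$, because $\beta_i\ge\sqrt n\,p_i^*$. Combining this with (A9) and Lemma 3 proves (A8). The theorem follows from (2). □

**Proof of Theorem 2.** Draw $\sigma$ from $\pi_n$, let $p$ be its spectrum, and draw $\mu$ from $\mathrm{SW}_N(p)$. By (2),

$$\int R_K(\sigma,\rho_r)\,\mathrm d\pi_n\ge I_K(\pi_n)\ge I_K(\tilde\pi_n).$$

Proposition 1 and (A8) therefore give $\mathbb E\,\Gamma(\mu)\ge c_d-o(1)$.

By (A3), $\max_\mu\Gamma\le c_d+o(1)$. Also, for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $n$, $\Gamma(\mu)\le c_d-\varepsilon'$ whenever $\|\mu/N-p^*\|_1>\varepsilon$. Hence $\mu/N\to p^*$ in probability, and (3) shows that $p\to p^*$ in probability.

Every weak limit point $\pi_\infty$ of $(\pi_n)$ is thus carried by the orbit with spectrum $p^*$. By Proposition 3 and partial traces, $\int\sigma^{\otimes m}\mathrm d\pi_n$ is unitarily invariant for all $m\le n$. All moments of $\pi_\infty$ are therefore invariant, and so is $\pi_\infty$, by the density of polynomials. The orbit carries only one invariant probability measure. Since the set of priors is weakly compact, $\pi_n$ converges to it. □
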